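# The optimal depth–width trade-off for interpolation in neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU neural ODE of width $p$ is known to interpolate any $N$ pairs of points in $\mathbb R^d$, $d\ge2$, with a piecewise constant control of depth $2\lceil N/p\rceil$. We prove that the optimal depth is $N/(2p)+O_d(1)$, for every width $p\ge1$ and every $d\ge2$. Thus the lower bound given by counting parameters is attained, up to an additive term, on all datasets with distinct inputs and distinct targets. For $p\ge4$ the optimal depth lies between $\lceil N/(2p)\rceil$ and $\lceil N/(2p)\rceil+21\lceil d/p\rceil$. For all widths, it is asymptotic to $N/(2p)$ whenever $N/(p+d)\to\infty$.

**Keywords:** Neural ODEs, depth, width, simultaneous controllability, exact interpolation.

## 1. Introduction

A residual network (ResNet) with $L+1$ layers of $p$ neurons transforms an input $x_0\in\mathbb R^d$ by the recursion
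$$x_{k+1}=x_k+\sum_{i=1}^p w_{k,i}\,\sigma(a_{k,i}\cdot x_k+b_{k,i}),\qquad k=0,\dots,L,\tag{1.1}$$
where $\sigma(z)=\max\{z,0\}$. Its continuous counterpart [5] is the neural ODE
$$\dot x=\sum_{i=1}^p w_i(t)\,\sigma\big(a_i(t)\cdot x+b_i(t)\big),\qquad t\in(0,T).\tag{1.2}$$
The controls $(w_i,a_i,b_i)$ are step functions with values in $\mathbb R^d\times\mathbb R^d\times\mathbb R$. If they switch at $L$ times, the model has *depth* $L+1$, *width* $p$ and *complexity* $\kappa=(L+1)p(2d+1)$. We ask which depths and widths allow the flow to carry $N$ given points exactly to $N$ given targets.

Ruiz-Balet and Zuazua [9] solved this simultaneous control problem for $p=1$ with $O(N)$ switches. Álvarez-López, Hadj Slimane and Zuazua [1, Theorem 1] showed that, for any width, it is enough to take
$$L+1=2\lceil N/p\rceil.\tag{1.3}$$
To our knowledge this is still the best general bound, and it is the one recalled in [2, Theorem 2.2].

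Later work concerns neighbouring problems. Width $2N$ suffices when the biases are affine in time and the other controls are constant [2]. Liu, Lü and Zuazua [7] obtained exact interpolation with $L=0$, with a bound on the width that is superexponential in $N$ and depends on the geometry of the data. Binary classification, where the targets are regions, can be done with $p=1$ and $O(N/d)$ switches [3].

A dimension count, of the kind used by Sontag [10], limits any improvement of (1.3). By homogeneity of $\sigma$, a neuron has $2d$ effective parameters. Interpolation imposes $dN$ equations, so at least $N/2$ neurons are needed in total, while (1.3) uses about $2N$.

We show that the count gives the true leading term. This requires using essentially every parameter of every neuron, even on degenerate data such as collinear points with very uneven spacing.

Several ingredients have earlier origins:

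- Shears and compressions are the basic motions of [1, 9], and the splitting of the coordinates into groups of $d-1$ and $1$ comes from [1].
- Adapting one hyperplane to $d$ data points goes back to Baum [4] and is used in [3].
- Jacobian rank arguments for memorization appear in [8], and a topological argument yields exact endpoints in [7].
- Irrational windings, which we use only for the refined bound when $p\ge4$, are a known device for fitting many values approximately with few neurons [11].

### 1.1. Roadmap

Section 2 states the results, first for a fixed dimension and then uniformly in the dimension. Section 3 discusses their scope. Section 4 contains the proofs.

### 1.2. Notation

- Subscripts label points, $x^{(j)}$ is the $j$-th coordinate of $x$, and $e_1,\dots,e_d$ is the coordinate basis.
- A *configuration* is a tuple $X=(x_1,\dots,x_N)$ of distinct points of $\mathbb R^d$. Maps act on it point by point.
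- A *neuron* is a pair $(w,\ell)$, with $w\in\mathbb R^d$ and $\ell:\mathbb R^d\to\mathbb R$ affine. A list $\theta=(w_i,\ell_i)_{i=1}^m$ defines the field $f_\theta(x)=\sum_i w_i\sigma(\ell_i(x))$.
- Throughout, $q:=\lceil d/p\rceil$.

## 2. Main results

### 2.1. Simultaneous control at every width

Fix $T>0$, $N\ge1$, $d\ge2$ and $p\ge1$. A *dataset* is a pair $(X,Y)$ of configurations of $N$ points.

**Problem.** Find the least integer $L_*=L_*(N,d,p)$ such that, for every dataset $(X,Y)$, some control with at most $L_*$ switches makes the flow of (1.2) satisfy
$$\Phi_T(x_n)=y_n,\qquad n=1,\dots,N.$$

Our main theorem determines $L_*$ up to a term that is bounded independently of $N$ and $p$.

**Theorem 1.** *For all $N\ge1$, $d\ge2$ and $p\ge1$,*
$$\Big\lceil\frac N{2p}\Big\rceil\ \le\ L_*+1\ \le\ d\Big\lceil\frac N{2dp}\Big\rceil+(d+18)\Big\lceil\frac dp\Big\rceil.\tag{2.1}$$
*In particular, $L_*=N/(2p)+O(d+d^2/p)$. Moreover, for every $X$ and almost every $Y$, interpolation requires $p(L+1)\ge\max\{N/2,\ \min\{N,d\}\}$.*

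The construction first spreads the points along the $d$ coordinate axes. A neuron then has an independent knot and an independent slope on each axis, so it can fix one coordinate of $2d$ points. Splines with one knot for every two points cannot fit arbitrary values. However, they can fit all values near the pattern $1,2,2,1,1,2,\dots$, whatever the spacing of the points.

In this way we gain local control of $d-1$ coordinates of the inputs and, backwards in time, of the remaining coordinate of the targets. One hyperbolic scaling joins the two local constructions into an exact solution.

**Remark 1.** For $p=1$, the time-one flow of $w\sigma(a\cdot x+b)$ is
$$x\mapsto x+\frac{e^{\gamma}-1}{\gamma}\,w\,\sigma(a\cdot x+b),\qquad\gamma=a\cdot w,$$
where the fraction equals $1$ if $\gamma=0$. Hence the ResNet (1.1) with one neuron per layer interpolates every dataset with $N/2+O(d^2)$ invertible layers. The proof of the lower bound $N/2$ also applies to (1.1).

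The minimal complexity stated in [1, Corollary 2] for the controls built there is $(4d+2)(N+1)$. Using the lower bound in (2.1) for all $p$, and the upper bound for $p=1$, we obtain the optimum over all controls.

**Corollary 2.** *The least complexity of an architecture (1.2) that interpolates every dataset is $\kappa_{\min}=(d+\tfrac12)N+O(d^3)$.*

### 2.2. Dependence on the dimension

The remainder in (2.1) matters when $d$ is large. A second construction reduces it.

**Theorem 3.** *For all $N\ge1$, $d\ge2$ and $p\ge1$,*
$$L_*+1\le\Big\lceil\frac N{2p}\Big\rceil+2\Big\lceil\frac N{2dp}\Big\rceil+33\Big\lceil\frac dp\Big\rceil.\tag{2.2}$$
*If $p\ge4$, then*
$$L_*+1\le\Big\lceil\frac N{2p}\Big\rceil+21\Big\lceil\frac dp\Big\rceil.\tag{2.3}$$

**Remark 2.** For $p\ge\max\{d,4\}$, this determines $L_*$ to within $21$ switches. A remainder of order $d/p$ cannot be avoided in general: for $N=d$, Theorem 1 gives $L_*+1\ge N/(2p)+d/(2p)$.

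Together, the two theorems give an estimate that is uniform in all the parameters.

**Corollary 4.** *With $\rho=(p+d)/N$,*
$$\frac N{2p}\le L_*+1\le\frac N{2p}\big(1+3\sqrt\rho+72\rho\big).$$
*This upper bound is strictly smaller than (1.3) whenever $N\ge30(p+d)$.*

## 3. Discussion

### 3.1. Conclusions

When $N$ is large compared with $p+d$, the interpolation capacity of (1.2) depends, to leading order, only on the total number $p(L+1)$ of neurons. It equals two data pairs per neuron, which is four times what (1.3) guarantees. To the same order, the worst dataset costs no more than a generic one. When $p$ is comparable with $N$, the additive terms matter and (1.3) may be the better bound.

### 3.2. Open questions

**1. Narrow models.** For $p\le3$, our remainder is $O(\min\{d^2,\ d+N/d\})$. Is it $O(d)$?

**2. Few switches.** Our results do not give the optimal width for a small prescribed depth, such as $L=1$.

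**3. Size of the controls.** The proofs use strong scalings and the implicit function theorem, and give no bound on the weights. How does the trade-off change when the weights are constrained?

## 4. Proofs

### 4.1. Basic dynamics

Let $\mathcal F_K$ be the set of compositions of $K$ time-one flows of fields with at most $p$ neurons. Durations can be absorbed in the weights $w_i$, so $\mathcal F_K$ is exactly the set of maps $\Phi_T$ generated with at most $K-1$ switches.

The sets $\mathcal F_K$ increase with $K$. They are closed under inversion and under conjugation by invertible affine maps, so we may work in any affine coordinates.

To *run* a list of $m$ neurons means to split it into $\lceil m/p\rceil$ consecutive groups of at most $p$ neurons and compose their time-one flows. We use three motions.

**1. Shears.** Suppose that all the $w_i$ lie in a subspace $V$, and that all the $\ell_i$ are constant along $V$. The values $\ell_i(x)$ are then conserved, so running $\theta$ gives exactly $x\mapsto x+f_\theta(x)$.

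**2. Scalings.** For $\lambda_j>0$, the map $x\mapsto(\lambda_jx^{(j)})_j$ belongs to $\mathcal F_{2q}$. Indeed, run the $2d$ neurons $\pm(\log\lambda_j)e_j\,\sigma(\pm x^{(j)})$. Each nonzero coordinate keeps its sign and is moved by just one of them.

**3. Small motions.** Let $G^\tau_\theta$ be the map obtained by running $(\tau w_i,\ell_i)_i$. Suppose that no $\ell_i$ in a list $\theta_0$ vanishes at $z$. For $(\tau,\theta,x)$ near $(0,\theta_0,z)$, the trajectory meets none of the hyperplanes $\{\ell_i=0\}$. It therefore follows affine fields that depend smoothly on the parameters, and
$$G_\theta^\tau(x)=x+\tau g(\tau,\theta,x),\qquad g\text{ smooth},\qquad g(0,\theta,x)=f_\theta(x).\tag{4.1}$$

We say that nonempty finite sets $Z_1,\dots,Z_M$ are *ordered* by a nonzero linear form $S$ if $\max S(Z_\nu)<\min S(Z_{\nu+1})$ for all $\nu<M$. A single shear can act differently on each of these sets.

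**Lemma 5.** *Let $Z_1,\dots,Z_M$ be ordered by $S$, and let $k\in\{1,d-1\}$.*

*(i) Let $V\subset\ker S$ be a subspace of dimension $k$, and let $A_\nu:\mathbb R^d\to V$ be affine maps that are constant along $V$. There is a shear with $2M$ neurons that equals $\mathrm{id}+A_\nu$ near $Z_\nu$, for every $\nu$.*

*(ii) Let $P,P_1,\dots,P_M:\mathbb R^d\to\mathbb R^k$ be affine and onto. There are a shear $\Gamma$ with $2M$ neurons and invertible matrices $\Lambda_\nu$ such that $P\circ\Gamma=\Lambda_\nu P_\nu$ near $Z_\nu$, for every $\nu$.*

*Proof.* (i) Set $A_0=0$ and $B=A_\nu-A_{\nu-1}$. It suffices to find two neurons, with weights in $V$ and arguments constant along $V$, whose sum is $B$ near $Z_\mu$ for $\mu\ge\nu$ and zero near $Z_\mu$ for $\mu<\nu$. Choose $c<c'<\min S(Z_\nu)$, with $c>\max S(Z_{\nu-1})$ if $\nu>1$.

If $k=d-1$, then $B$ is an affine function of $S$. Thus $B=w(S-c)+w'(S-c')$ for some $w,w'\in V$, and we take $w\sigma(S-c)+w'\sigma(S-c')$.

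If $k=1$, write $B=v\alpha$, with $v\in V$ and $\alpha$ scalar, affine and constant along $V$. For $R$ large enough, take
$$v\,\sigma\big(R(S-c)+\alpha\big)-v\,\sigma\big(R(S-c)\big).$$

(ii) The ordering survives small perturbations of $S$. We may therefore assume that $S$ does not vanish identically on the kernel of the linear part of any of $P,P_1,\dots,P_M$. These linear parts then map $\ker S$ onto $\mathbb R^k$, so they all restrict to isomorphisms on a generic $k$-dimensional subspace $V\subset\ker S$.

Composing with the inverses of these isomorphisms gives affine maps $\hat P,\hat P_\nu:\mathbb R^d\to V$ such that
$$\hat P(x+v)=\hat P(x)+v,\qquad \hat P_\nu(x+v)=\hat P_\nu(x)+v\qquad(v\in V).$$
Apply (i) with $A_\nu=\hat P_\nu-\hat P$. Near $Z_\nu$, the resulting shear satisfies $\hat P\circ\Gamma=\hat P+A_\nu=\hat P_\nu$. ∎

### 4.2. Proof of Theorem 1

Let $P:\mathbb R^d\to\mathbb R^k$ be affine and onto. We call a configuration $X$ *$P$-steerable with depth $K$* if there are maps $\Phi_\xi\in\mathcal F_K$, indexed by $\xi$ in a neighbourhood of $0$ in $(\mathbb R^k)^N$, such that $\xi\mapsto\Phi_\xi(X)$ is continuous and
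$$P(\Phi_\xi(x_n))=\xi_n,\qquad n=1,\dots,N.$$
The upper bound rests on the following result, proved at the end of this subsection.

**Proposition 6.** *If $k\in\{1,d-1\}$, every configuration of $N$ points is $P$-steerable with depth $k\lceil N/(2dp)\rceil+(k+8)q$.*

**Step 1: Lower bounds.** Fix $X$. By homogeneity, each neuron can be written with $(a,b)$ in the unit sphere $\mathbb S^d$. The set $\{\Phi(X):\Phi\in\mathcal F_K\}\subset\mathbb R^{dN}$ is then the image of the manifold $(\mathbb R^d\times\mathbb S^d)^{pK}$, which has dimension $2dpK$. The parametrization is locally Lipschitz by Grönwall's inequality. If $2pK<N$, its image has measure zero.

In addition, every displacement $\Phi(x_n)-x_n$ lies in the span of the $pK$ weights $w$. For almost every $Y$, the vectors $y_n-x_n$ span a space of dimension $\min\{N,d\}$. This proves both lower bounds.

**Step 2: Upper bound.** Write $\mathbb R^d=\mathbb R^{d-1}\times\mathbb R$. Apply Proposition 6 to $X$ with the first projection, and to $Y$ with the second. We obtain maps $\Phi_\xi$ and $\Psi_\eta$ with
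$$\Phi_\xi(x_n)=(\xi_n,A_n(\xi)),\qquad\Psi_\eta(y_n)=(B_n(\eta),\eta_n),$$
where $A$ and $B$ are continuous on closed balls centred at $0$.

For small $\delta>0$, the map $(\xi,\eta)\mapsto(\delta B(\eta),\delta A(\xi))$ sends the product of these balls into itself. By Brouwer's theorem it has a fixed point $(\xi,\eta)$. The scaling $H(x',x'')=(x'/\delta,\delta x'')$ then satisfies $H(\Phi_\xi(x_n))=\Psi_\eta(y_n)$ for all $n$.

Hence $\Psi_\eta^{-1}\circ H\circ\Phi_\xi$ maps $X$ to $Y$. Its depth is at most
$$d\Big\lceil\frac N{2dp}\Big\rceil+(d+7)q+9q+2q,$$
which is the bound in (2.1). ∎

*Proof of Proposition 6.* Let $m=\lceil N/(2d)\rceil$, so that $\lceil m/p\rceil=\lceil N/(2dp)\rceil$. Steerability passes to subconfigurations, so we may add points and assume $N=2dm$.

**Step 1: Placing the points near the axes.** Choose a nonconstant affine function $S$ that takes distinct values in $(1,2)$ on $X$. Then choose affine coordinates in which $S(x)=\sum_jx^{(j)}$. Relabel the points so that $s_n=S(x_n)$ increases with $n$, and define
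$$j(n)=\lceil n/(2m)\rceil,\qquad z_n=s_ne_{j(n)},\qquad Z=(z_n)_n.$$
Thus $Z$ has $2m$ points on each axis.

The map $x\mapsto S(x)e_1+\delta(x-S(x)e_1)$ is a scaling in suitable coordinates, and the image of $x_n$ tends to $s_ne_1$ as $\delta\to0^+$. Lemma 5(i), with $V=\ker S$ and $A_j(x)=S(x)(e_j-e_1)$, gives a shear with $2d$ neurons that sends each $s_ne_1$ to $z_n$. Therefore maps in $\mathcal F_{4q}$ send $X$ to configurations $X'$ arbitrarily close to $Z$.

**Step 2: Fitting $2dm$ values with $m$ neurons.** Let $\pi_j(x)=x^{(j)}-S(x)$. Since $\sum_j\pi_j=(1-d)S$ and $d\ge2$, these $d$ forms span the dual space, so they are a basis of it. They satisfy
$$\pi_{j(n)}(z_n)=0,\qquad\pi_i(z_n)=-s_n<0\quad(i\ne j(n)).\tag{4.2}$$

Define $h\in\{1,2\}^N$ by assigning the values $1,2,2,1,1,2,2,1,\dots$ to the consecutive points on each axis. We construct lists $\theta(u)=(w_i,\ell_i)_{i=1}^m$, depending smoothly on $u\in\mathbb R^N$ near $h$, such that for all $i$ and $n$,
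$$\ell_i(z_n)\ne0,\qquad\pi_{j(n)}\big(f_{\theta(u)}(z_n)\big)=u_n.\tag{4.3}$$

Fix an axis $j$. Denote the abscissae of its points by $t_1<\dots<t_{2m}$, and put $t_0=0$. Let $\varphi_i$ be the affine function taking the values prescribed by $u$ at $t_{2i-1}$ and $t_{2i}$, and put $\varphi_0=0$. We claim that, for $u=h$,
$$\varphi_i(t)-\varphi_{i-1}(t)=\alpha_{ij}(t-c_{ij}),\qquad\alpha_{ij}\ne0,\quad t_{2i-2}<c_{ij}<t_{2i-1}.\tag{4.4}$$

For $i=1$, the zero is $2t_1-t_2$, which lies in $(0,t_1)$ because $1<t_1<t_2<2$.

For $i\ge2$, the slopes $\beta_{i-1},\beta_i$ of $\varphi_{i-1},\varphi_i$ have opposite signs, and $\varphi_{i-1}(t_{2i-2})=\varphi_i(t_{2i-1})$. Put $\Delta=t_{2i-1}-t_{2i-2}$. The difference $\varphi_i-\varphi_{i-1}$ equals $-\beta_i\Delta$ at $t_{2i-2}$ and $-\beta_{i-1}\Delta$ at $t_{2i-1}$. It changes sign, which proves the claim.

Property (4.4) persists for $u$ near $h$, with $\alpha_{ij}$ and $c_{ij}$ smooth in $u$. By telescoping, $\sum_i\alpha_{ij}\sigma(t-c_{ij})$ takes the prescribed values at $t_1,\dots,t_{2m}$.

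We now merge the $d$ axes. Define $\ell_i$ and $w_i$ by
$$\ell_i(x)=\sum_{j=1}^d\frac{x^{(j)}}{c_{ij}}-1,\qquad\pi_j(w_i)=\alpha_{ij}c_{ij}\quad(j=1,\dots,d).$$
Since $c_{ij}>0$, we have $\pi_j(w_i)\,\sigma(\ell_i(te_j))=\alpha_{ij}\sigma(t-c_{ij})$. This gives (4.3).

**Step 3: Controlling $k$ coordinates.** We use Step 2 in $k$ rounds, with weights of size $\varepsilon^2$. Between rounds, we copy the value just obtained into another coordinate at the larger scale $\varepsilon$. Later rounds do not change this copy to leading order.

The copies use the open convex sets
$$C_j=\{x:\ \pi_j(x)>0,\ \ \pi_i(x)<0\text{ for }i\ne j\}.$$
Suppose that $v_1,\dots,v_d$ satisfy $\pi_j(v_j)=0$. Among the neurons $(v_i,\pi_i)_{i=1}^d$, only the $j$-th is active in $C_j$, and it conserves $\pi_j$. Running them therefore gives a map in $\mathcal F_q$ that sends
$$x\mapsto x+\pi_j(x)v_j\qquad\text{whenever both points lie in }C_j.\tag{4.5}$$

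Read coordinate indices modulo $d$, and put $v_{j,r}=e_{j+r}-e_{j-1}$ for $1\le r<k$. Since $k\le d-1$,
$$\pi_j(v_{j,r})=0,\qquad v_{j,r}^{(j+l)}=\delta_{rl}\quad(1\le l<k).$$
Let $X'$ be near $Z$, let $\mathbf u=(u^1,\dots,u^k)$ be near $\mathbf h=(h,\dots,h)$, and let $\varepsilon\ne0$ be small. Writing $j=j(n)$, define $x_n^0=x'_n$ and
$$\begin{aligned}\tilde x_n^r&=G^{\varepsilon^2}_{\theta(u^r)}(x_n^{r-1})&&(1\le r\le k),\\ x_n^r&=\tilde x_n^r+\varepsilon^{-1}\pi_j(\tilde x_n^r)\,v_{j,r}&&(1\le r<k).\end{aligned}\tag{4.6}$$

First take $X'=Z$, and put $U^r=u^1+\dots+u^r$. Below, $O(\varepsilon^a)$ denotes $\varepsilon^a$ times a function that is smooth in $(\varepsilon,\mathbf u)$ near $(0,\mathbf h)$. We claim that
$$\tilde x_n^r=z_n+\varepsilon\sum_{l<r}U_n^lv_{j,l}+O(\varepsilon^2),\qquad\pi_j(\tilde x_n^r)=\varepsilon^2U_n^r+O(\varepsilon^3).\tag{4.7}$$
For $r=1$, this follows from (4.1)–(4.3). If it holds for some $r<k$, then
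$$x_n^r=z_n+\varepsilon\sum_{l\le r}U_n^lv_{j,l}+O(\varepsilon^2),\qquad \pi_j(x_n^r)=\pi_j(\tilde x_n^r).$$
In particular $x_n^r=z_n+O(\varepsilon)$, so (4.1) gives
$$\tilde x_n^{r+1}=x_n^r+\varepsilon^2f_{\theta(u^{r+1})}(z_n)+O(\varepsilon^3).$$
Together with (4.3), this proves (4.7) for $r+1$.

Consider the surjective linear maps $R_j:\mathbb R^d\to\mathbb R^k$ given by
$$R_j(x)=\big(\varepsilon^{-1}x^{(j+1)},\dots,\varepsilon^{-1}x^{(j+k-1)},\ \varepsilon^{-2}\pi_j(x)\big).$$
By (4.7),
$$R_{j(n)}(\tilde x_n^k)=(U_n^1,\dots,U_n^k)+O(\varepsilon),\qquad n=1,\dots,N.$$
These $kN$ quantities extend smoothly to $\varepsilon=0$, where they form an invertible linear function of $\mathbf u$. By the implicit function theorem, for small $\varepsilon>0$ there is $\mathbf u_\varepsilon$ at which $R_{j(n)}(\tilde x_n^k)=h_n(1,2,\dots,k)$ for all $n$. The derivative in $\mathbf u$ is invertible there, and $\mathbf u_\varepsilon\to\mathbf h$ as $\varepsilon\to0$.

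By (4.2) and (4.7), we can fix $\varepsilon>0$ so small that the following hold at $\mathbf u_\varepsilon$:

- every use of (4.1) in (4.6) lies in its open domain of validity;
- all the points $\tilde x_n^r$ and $x_n^r$ with $r\ge1$ lie in $C_{j(n)}$;
- $1<S(\tilde x_1^k)<\dots<S(\tilde x_N^k)<2$.

These conditions persist for $(\mathbf u,X')$ near $(\mathbf u_\varepsilon,Z)$. Apply the implicit function theorem again, now with $\varepsilon$ fixed. For $X'$ close enough to $Z$ and $\xi$ close to $0$, it gives $\mathbf u$, smooth in $\xi$, such that
$$R_{j(n)}(\tilde x_n^k)=h_n(1,2,\dots,k)+\xi_n,\qquad n=1,\dots,N.\tag{4.8}$$
Fix such an $X'$ among those reached in Step 1. By (4.5), the recursion (4.6) is realized on all the points by a single map of depth $k\lceil m/p\rceil+(k-1)q$.

**Step 4: Removing the pattern.** Apply (4.5) once more, with $v_j=e_j/(k\varepsilon^2)$. This is allowed because $\pi_j(e_j)=0$ and $C_j+te_j\subset C_j$ for $t\ge0$. Since $R_j(e_j)=0$, the new points still satisfy (4.8).

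For $\xi=0$, the new points are $\tilde x_n^k+h_ne_{j(n)}$. Group them according to the pair $\nu=(h_n,j(n))$. By the third condition above, these $2d$ groups, taken in lexicographic order, are ordered by $S$.

Apply Lemma 5(ii) with $P_\nu=R_{j(n)}-h_n(1,2,\dots,k)$. It gives a shear with $4d$ neurons after which, for small $\xi$, the value of $P$ at the $n$-th point is $\Lambda_\nu\xi_n$. Replacing $\xi_n$ by $\Lambda_\nu^{-1}\xi_n$ proves steerability. The total depth is
$$4q+k\lceil m/p\rceil+(k-1)q+q+4q=k\lceil m/p\rceil+(k+8)q.\qquad∎$$

### 4.3. Proof of Theorem 3

We bring the inputs and the targets near two model configurations, between which exact control is possible locally. The two lemmas needed are proved afterwards.

**Lemma 7.** *Let $X$ be a configuration, and let $X^*$ be an $N$-tuple of collinear points. Maps in $\mathcal F_{K_0}$ send $X$ arbitrarily close to $X^*$, where $K_0=\lceil N/(2dp)\rceil+11q$. If $p\ge4$, one can take $K_0=5q$.*

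**Lemma 8.** *There are configurations $Z$ and $Z'$ of $N$ points, lying on at most $d$ and at most $4d$ parallel lines respectively, with the following property. Every configuration near $Z$ can be mapped exactly to every configuration near $Z'$ with depth $\lceil N/(2p)\rceil+q$.*

Finite subsets of distinct parallel lines, suitably numbered, are ordered by a generic linear form that is constant along the lines. Apply Lemma 5(ii) with $k=d-1$, taking each $P_\nu$ to vanish on the corresponding line. We obtain shears $\Gamma\in\mathcal F_{2q}$ and $\Gamma'\in\mathcal F_{8q}$ such that $\Gamma(Z)$ and $\Gamma'(Z')$ are each collinear.

Lemma 7, followed by $\Gamma^{-1}$, sends $X$ arbitrarily close to $Z$ with depth $K_0+2q$. Likewise, $Y$ can be sent arbitrarily close to $Z'$ with depth $K_0+8q$. Join the two images by Lemma 8, and then invert the map applied to $Y$. This sends $X$ to $Y$ with depth
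$$\lceil N/(2p)\rceil+2K_0+11q.$$
The two values of $K_0$ give (2.2) and (2.3). ∎

*Proof of Lemma 7.* Choose affine coordinates in which $x_n^*=t_ne_d$ and the numbers $s_n=x_n^{(d)}$ are distinct and positive. Write $x=(x',x^{(d)})$.

Use Proposition 6 with $P(x)=x^{(d)}$ and $\xi_n=\delta t_n$. With depth $\lceil N/(2dp)\rceil+9q$, it sends $x_n$ to a point $(B_n,\delta t_n)$, where $B_n$ stays bounded as $\delta\to0^+$. After the scaling $(\delta x',x^{(d)}/\delta)$, this point tends to $x_n^*$. This proves the first claim.

Now let $p\ge4$. A first scaling brings $X$ arbitrarily close to $(s_ne_d)_n$. This scaling can be chosen after the later maps, so it suffices to treat $x_n=s_ne_d$ with depth $1+2q$.

For $c>0$, put $u=x^{(1)}$ and $v=x^{(d)}+c$. Consider the field with four neurons
$$\dot u=-\sigma(v)+\sigma(-v),\qquad\dot v=\sigma(u-1)-\sigma(-u-1),$$
which leaves the other coordinates fixed. For $r>0$, the orbit of $(u,v)=(0,r)$ is closed. It consists of two segments of length $2$, travelled at speed $r$, and two half-circles of radius $r$, each travelled in time $\pi$. The reciprocal of its period is
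$$\omega(r)=\frac r{2\pi r+4}.$$

The rational functions $c\mapsto\omega(s_n+c)$ have distinct poles. Every nontrivial integer combination of them therefore has only finitely many zeros. Hence we can fix $c>0$ such that the numbers $\omega_n=\omega(s_n+c)$ are linearly independent over $\mathbb Q$. By Kronecker's theorem [6, Chapter XXIII], the set $\{(t\omega_1,\dots,t\omega_N):t>0\}$ is then dense in $\mathbb R^N/\mathbb Z^N$.

On the orbit of $s_ne_d$, the coordinate $x^{(d)}$ takes every value in $[-s_n,s_n]$. Choose $\lambda>0$ with $|\lambda t_n|\le s_n$ for all $n$. At a suitable common time, the last coordinates of the $N$ points are arbitrarily close to the values $\lambda t_n$. This motion has depth one. The scaling $(\delta x',x^{(d)}/\lambda)$, with $\delta$ small, completes the proof. ∎

*Proof of Lemma 8.* We may assume that $N$ is even, since otherwise we treat $N+1$ points and discard one. Let $m=N/2+d-1$, and let $r(i)\in\{1,\dots,d\}$ be congruent to $i$ modulo $d$. Let $Z$ consist of the $N$ points
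$$ie_d\quad\text{and}\quad ie_d+\tfrac14e_{r(i)},\qquad i=d,\dots,m.$$
They lie on at most $d$ lines parallel to $e_d$. Define $\theta_0=(w_i,\ell_i)_{i=1}^m$ by
$$\ell_i(x)=x^{(d)}-i+\tfrac12,\qquad w_i=e_i\ \ (i\le d),\qquad w_{i+d}=-w_i.$$
No $\ell_i$ vanishes at a point of $Z$.

**Step 1: The map $\theta\mapsto f_\theta(Z)$ is a submersion at $\theta_0$.** Fix $r\in\{1,\dots,d\}$. Vary all the $w_i$ in the direction $e_r$, and vary those $\ell_i$ for which $r(i)=r$. These variations affect only the $r$-th component of $f_\theta$. On $Z$, they generate the functions
$$\sigma(\ell_i)\quad(1\le i\le m),\qquad\alpha\,\mathbf 1_{\{\ell_i>0\}}\quad(r(i)=r,\ \alpha\text{ affine}).$$
We must show that these span all real functions on $Z$.

Divide the points, according to their index, into windows $\{i,\dots,i+d-1\}$ with $r(i)=r$ and $1\le i\le m$. The functions
$$\alpha\mathbf 1_{\{\ell_i>0\}},\quad\sigma(\ell_{i+1}),\ \dots,\ \sigma(\ell_{i+d-1})$$
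vanish on all earlier windows. So it suffices to show that their combinations interpolate arbitrary values on their own window. We may assume the window is complete, because a truncated one is a subset of a complete one and any $\sigma(\ell_l)$ with $l>m$ vanishes on $Z$.

On the part of the axis $\mathbb Re_d$ covered by the window, these combinations are all the continuous functions that are affine on each of $d$ consecutive intervals. One interval contains two points of the window in its interior, and each of the others contains one. We fit the two points first, and then continue outwards one interval at a time.

The remaining $d-1$ points are fitted by adding multiples of $x^{(1)},\dots,x^{(d-1)}$ to $\alpha$. Each of these coordinates is nonzero at exactly one point of the window, and vanishes on the axis.

**Step 2: The configuration $Z'$.** Write $f_{\theta_0}(x)=F(x^{(d)})$. The weights have period $2d$ and sum to zero over a period. Hence, whenever $t\ge0$ and $t+2d\le m+\frac12$,
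$$F(t+2d)-F(t)=\sum_{i=1}^{2d}w_i\big(t+2d-i+\tfrac12\big)=-\sum_{i=1}^{2d}i\,w_i,$$
which does not depend on $t$.

Put $Z'=Z+\tau f_{\theta_0}(Z)$. For small $\tau>0$, this is a configuration. Increasing the index $i$ by $2d$ translates both of the corresponding points of $Z'$ by one fixed nonzero vector. Thus $Z'$ lies on at most $4d$ parallel lines.

**Step 3: Exact local control.** By Step 1, (4.1) and the implicit function theorem, for small $\tau>0$ there is $\theta_\tau$ near $\theta_0$ such that $g(\tau,\theta_\tau,Z)=f_{\theta_0}(Z)$, with surjective derivative in $\theta$.

Fix such a $\tau$. Then $G^\tau_{\theta_\tau}(Z)=Z'$, and $\theta\mapsto G_\theta^\tau(Z)$ is a submersion at $\theta_\tau$. By the implicit function theorem, the equation $G_\theta^\tau(\tilde Z)=\tilde Z'$ has a solution $\theta$ for all $(\tilde Z,\tilde Z')$ near $(Z,Z')$. The depth is $\lceil m/p\rceil\le\lceil N/(2p)\rceil+q$. ∎

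### 4.4. Proof of Corollary 4

The lower bound is part of Theorem 1. Since $q\ge1$, the bounds (2.1) and (2.2) give
$$L_*+1\le\frac N{2p}+\min\Big\{(2d+18)q,\ \frac N{dp}+36q\Big\}.$$
Using $q\le1+d/p=\rho N/p$, we obtain
$$\frac{2p(L_*+1)}N\le1+72\rho+\min\Big\{4d\rho,\frac2d\Big\}\le1+72\rho+\sqrt{8\rho}.$$
Finally, $1+3\sqrt\rho+72\rho<4$ for $\rho\le1/30$, which gives the comparison with (1.3). ∎
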